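# An entropic interior-point algorithm with polylogarithmic iteration count for 3D contact problems with Tresca friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete 3D contact problems with Tresca friction lead to the minimization of a convex quadratic function over a product of half-lines and discs. We analyze a path-following algorithm in which an entropy replaces the logarithmic barrier. Suppose that the feasible set is a product of Euclidean balls and that the inverse Hessian is block diagonally dominant with a non-singular comparison matrix. Then $O(\log^2(1/\varepsilon))$ full Newton steps reduce an a priori bound on the error by the factor $\varepsilon$. The constant is absolute: it depends neither on the number and dimensions of the balls nor on the condition number. We then use the algorithm as a nonlinear preconditioner for a partly clamped elastic body with a flat contact zone, or with a Lipschitz field of contact frames. On shape-regular meshes with the shortest edge $h$, it needs $O(\log^3(1/(h\varepsilon)))$ sparse linear systems. The count is $O(\log^3(1/\varepsilon))$, independently of the mesh, given bounds on the slip threshold in $L^\infty$ and on the discrete contact pressure in some $L^r$, $r>4/3$. In contrast, the logarithmic-barrier algorithm of Kučera, Machalová, Netuka and Ženčák can need $\Omega(m^{1/3})$ iterations for $2m$ constraints even if the inverse Hessian is dominant.

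**Keywords:** interior-point algorithm; convergence rate; scalability; contact problems; friction

**AMS Subject Classification:** 65K05; 90C51; 74M10

## 1. Introduction

The dual form of a discrete 3D contact problem with Tresca friction is

$$\min_{x\in\Omega} q(x),\qquad q(x)=\tfrac12x^\top Ax-x^\top b,\tag{1}$$

where $\Omega=\{x\in\mathbb R^{3m}: x_i\ge0,\ x_{i+m}^2+x_{i+2m}^2\le g_i^2,\ i=1,\dots,m\}$ and $g_i>0$. The unknowns are the contact forces at $m$ nodes. The matrix $A$ is symmetric and positive definite, and its condition number grows under mesh refinement.

Kučera, Machalová, Netuka and Ženčák [15] solved (1) by a primal-dual path-following method, Algorithm PF. Its iteration count on their friction benchmark hardly changed with the mesh. They proved convergence of bounded iterates, and they named the missing convergence rate as the weak point of the method. Active set methods do have a rate, in terms of the condition number of $A$ [14]. Combined with domain decomposition, they reach a prescribed relative residual in a number of iterations that stays bounded as long as the subdomain problems have bounded size [9]. The question is whether an interior-point method for friction can be proved to be scalable too.

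The general theory gives $O(\sqrt m\log(1/\varepsilon))$ Newton steps [18]. For simple bounds and symmetric M-matrices, Vladu [21] lowered $\sqrt m$ to $m^{1/3}$; see [17] for recent work on Newton steps for linear complementarity problems. Chen, Peng and Wang [4] solve bound-constrained Laplacian problems in nearly linear time by a combinatorial method. These works do not treat discs. Sums of Euclidean norms, which are dual to discs, can be minimized with about $m^{1/3}$ linear systems at the price of a power of $1/\varepsilon$ [5]. A polylogarithmic path-following method is known for the geometric median [6], where there is a single unknown point.

We prove an iteration bound in which the number of constraints does not occur. Theorem 4.4 gives $O(\log^2(1/\varepsilon))$ Newton steps for ball constraints when $A^{-1}$ is block diagonally dominant in the sense of Section 2. Stiffness matrices of elasticity are not dominant, but they are spectrally equivalent to dominant matrices. This leads to the polylogarithmic and mesh-independent bounds for (1) in Theorem 6.2, under the assumptions listed in the abstract. Theorem 6.3 shows that Algorithm PF has no such worst-case bound on the dominant class.

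Entropic paths and the associated smoothings are well known [3, 8, 11]. So is the use of Hessians that are stable under small steps in the maximum norm [2, 7]. Discs obstruct this approach in two ways. At a sliding node, the Hessian is stiff across the slip direction and almost zero along it, so an arbitrarily small rotation can destroy its stability. Moreover, the linearized problem satisfies no uniform maximum principle (Remark 2). We therefore measure a Newton step by its maximum norm together with a *screened potential of its energy density*. We show that this quantity converges quadratically, and that a change of the path parameter acts only in the soft direction, where the screening absorbs it. Pairing a maximum norm with such a Carleson-type quantity is an idea borrowed from the theory of equations with quadratic nonlinearities [13, 19].

Section 2 collects the auxiliary inequalities and Section 3 states the algorithm, whose rate is proved in Section 4. Section 5 deals with the inner systems and with general Hessians. Section 6 contains the application to elasticity and the lower bound, and Section 7 discusses the scope of the results.

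We use the following conventions. Vectors consist of $N$ blocks $v_i\in\mathbb R^{d_i}$ with the Euclidean norms $|v_i|$. The symbols $|v|$, $|v|^2$ and $v\cdot w$ denote the vectors in $\mathbb R^N$ with the entries $|v_i|$, $|v_i|^2$ and $v_i^\top w_i$. We put $\|v\|_\infty=\max_i|v_i|$ and $\|v\|_A^2=v^\top Av$, while $\|\cdot\|$ is the Euclidean or the spectral norm. Inequalities, products, roots and positive parts in $\mathbb R^N$ are taken entrywise, and $\mathbf 1$ is the vector of ones. The order of quadratic forms is denoted by $\preceq$.

## 2. Notation and preliminaries

Let $M=(M_{ij})$ be a symmetric block matrix. Its *comparison matrix* $C\in\mathbb R^{N\times N}$ is given by
$$C_{ii}=\lambda_{\min}(M_{ii}),\qquad C_{ij}=-\|M_{ij}\|\quad(i\ne j).$$
We call $M$ *dominant* if $C\mathbf 1\ge0$ and $C$ is non-singular, and we assume this from now on. Then $C$ is positive definite with non-positive off-diagonal entries. Consequently, $0\le(C+V)^{-1}\le C^{-1}$ holds entrywise for every diagonal $V\ge0$.

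The first lemma is a discrete form of Kato's inequality [10].

**Lemma 2.1.** *The matrix $M$ is positive definite, and every block vector $v$ satisfies*
$$|v|\,(C|v|)\le v\cdot Mv,\qquad C|v|^2\le2\,v\cdot Mv,\qquad |M^{-1}v|\le C^{-1}|v|.$$

*Proof.* The first inequality follows from $v_i^\top M_{ij}v_j\ge C_{ij}|v_i||v_j|$. Summing it over $i$ shows that $M$ is positive definite. Using $2|v_i||v_j|\le|v_i|^2+|v_j|^2$, we get $2\,v\cdot Mv\ge C|v|^2+(C\mathbf 1)|v|^2$, which gives the second inequality. Finally, $C|w|\le|Mw|$ by the triangle inequality. Take $w=M^{-1}v$ and multiply by $C^{-1}$. ∎

For a diagonal $V\ge0$ and $f\in\mathbb R^N$, $f\ge0$, define
$$[f]_V=\|(C+V)^{-1}f\|_\infty .$$
This quantity is monotone, subadditive and positively homogeneous in $f$.

**Lemma 2.2.** *For $f,f'\ge0$ and diagonal $V,V'\ge0$:*

(i) $[f]_V\le[f]_0$ *and* $[V\mathbf 1]_V\le1$;

(ii) $[\sqrt{ff'}\,]_V^2\le[f]_V[f']_V$;

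(iii) $[f]_{V'}\le\big(1+[(V\mathbf 1-V'\mathbf 1)_+]_{V'}\big)[f]_V$.

*Proof.* Part (i) follows from $(C+V)^{-1}\le C^{-1}$ and $V\mathbf 1\le(C+V)\mathbf 1$. Part (ii) is the Cauchy–Schwarz inequality in each row of $(C+V)^{-1}$. For (iii), put $p=(C+V)^{-1}f\ge0$ and use
$$(C+V')^{-1}f=p+(C+V')^{-1}(V-V')p.\qquad∎$$

In Sections 3 and 4 we study the problem

$$\min q(x)\quad\text{subject to}\quad|x_i|\le g_i,\ i=1,\dots,N,\qquad\text{with } A=M^{-1},\tag{2}$$

where $g\ge0$, $g\ne0$. Zero radii are allowed, so (2) also covers the Hessians that are principal block submatrices of $M^{-1}$. Let $x^*$ be the solution and $u^*=b-Ax^*$. The optimality conditions are

$$M(u^*-b)+x^*=0,\qquad|x^*|\le g,\qquad u^*\cdot x^*=g|u^*|.\tag{3}$$

We fix a number $R\ge[g]_0$ and put $G=\sum_ig_i$. By Lemma 2.1, every feasible $x$ satisfies

$$\|Ax\|_\infty\le R,\qquad\|x\|_A^2\le RG.\tag{4}$$

These a priori bounds are the scales against which we measure errors.

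*Remark 1.* Half-lines reduce to balls. Since $0\in\Omega$, the solution of (1) satisfies $\|x^*\|_A^2\le b^\top x^*$, and hence $\|x^*\|\le\rho:=\|b\|/\lambda_{\min}(A)$. Thus $[0,\infty)$ may be replaced by $[0,\rho]$, which is a translated one-dimensional ball. The number $\rho$ will affect the iteration count only through a logarithm.

The smoothing is generated by the smooth function $\varphi(y)=\ln\cosh|y|$ on $\mathbb R^d$. Put $T=\nabla\varphi$, $H=\nabla^2\varphi$ and, with $r=|y|$,
$$s(y)=\frac1{\cosh^2r},\qquad p(y)=\frac{\tanh r}r,\qquad 0<s\le p\le1 .$$
Then $T(y)=p(y)y$. If $v_r$ is the coordinate of $v$ along $y$ and $v_\perp$ is the orthogonal part, then

$$\|v\|_y^2:=v^\top H(y)v=s(y)v_r^2+p(y)|v_\perp|^2,\qquad s(y)|v|^2\le\|v\|_y^2\le|v|^2.\tag{5}$$

The next lemma takes the place of self-concordance.

**Lemma 2.3.** *Let $y,\eta,v\in\mathbb R^d$, $|\eta|\le1/20$, $L\ge1$ and $0\le\theta L\le1/20$. Put $z=(1+\theta)(y+\eta)$ and $\psi=T(y+\eta)-T(y)-H(y)\eta$. Then $|\psi|\le2|\eta|^2$ and*

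$$|v^\top\psi|\le3|v|\,\|\eta\|_y^2+2|\eta|\,\|\eta\|_y\|v\|_z,\tag{6}$$
$$|T(z)-T(y+\eta)|\le\theta L\,\big(2s(z)+5e^{-2L}\big),\tag{7}$$
$$s(y)\le2s(z)+5e^{-2L}.\tag{8}$$

*Proof.* Let primes denote derivatives in $r$. We have $|s'|\le2s$ and $p'=(s-p)/r$, so that $|p'|\le p(1-s)/r=p\tanh^2r/r\le p$. Differentiating $H=pI+(s-p)yy^\top/r^2$ gives
$$D^3\varphi(y)[v,\eta,\eta]=s'v_r\eta_r^2+p'\big(v_r|\eta_\perp|^2+2\eta_r\,v_\perp^\top\eta_\perp\big).$$
Therefore, for all $y,v,\eta$ (at $y=0$ by continuity),

$$|D^3\varphi(y)[v,\eta,\eta]|\le2|v|\,\|\eta\|_y^2+2|\eta|\,\|\eta\|_y\|v\|_y.\tag{9}$$

Put $y_\alpha=y+\alpha\eta$ for $\alpha\in[0,1]$, $a=|\eta|$ and $E=\|\eta\|_y$. Taylor's formula reads

$$v^\top\psi=\int_0^1(1-\alpha)\,D^3\varphi(y_\alpha)[v,\eta,\eta]\,d\alpha .\tag{10}$$

Together with (9) and (5), it yields $|\psi|\le2|\eta|^2$.

Taking $v=\eta$ in (9) and integrating, we obtain $\|\eta\|_{y_\alpha}\le e^{2a}E$. Interchanging $v$ and $\eta$ in (9), we obtain
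$$\Big|\frac d{d\alpha}\|v\|_{y_\alpha}\Big|\le a\|v\|_{y_\alpha}+e^{2a}E|v| .$$
Hence $\|v\|_{y_\alpha}\le e^a(\|v\|_{y_1}+e^{2a}E|v|)$ by Gronwall's inequality. Substituting both bounds in (9) and (10) gives
$$|v^\top\psi|\le(e^{4a}+ae^{5a})|v|E^2+ae^{3a}E\,\|v\|_{y_1}.$$
The vectors $z$ and $y_1$ have the same direction, and $p(y_1)\le(1+\theta)p(z)$. Thus
$$\|v\|_{y_1}\le\sqrt{s(y_1)}\,|v|+\sqrt{1+\theta}\,\|v\|_z .$$
Since $a\sqrt{s(y_1)}\le\|\eta\|_{y_1}\le e^{2a}E$, we conclude that
$$|v^\top\psi|\le\big(e^{4a}+(1+a)e^{5a}\big)|v|E^2+\sqrt{1+\theta}\,e^{3a}\,aE\,\|v\|_z .$$
This implies (6), because $a,\theta\le1/20$.

Now let $r=|y_1|$. Then $|T(z)-T(y_1)|\le\theta r\,s(y_1)$ and $s(y)\le e^{1/10}s(y_1)$. If $r\le L$, then $s(y_1)\le e^{2\theta L}s(z)\le e^{1/10}s(z)$. If $r>L$, then $s(y_1)\le4e^{-2L}$ and $r\,s(y_1)\le4re^{-2r}\le4Le^{-2L}$. In both cases (7) and (8) follow. ∎

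## 3. Algorithm

For $t>0$, we add to $q$ the entropy
$$t\sum_{g_i>0}g_i\,\omega(|x_i|/g_i),\qquad\omega(r)=\tfrac12\big((1+r)\ln(1+r)+(1-r)\ln(1-r)\big).$$
Since $\omega'=\operatorname{artanh}$, the minimizer has the form $x=X(u,t)$, where $u$ solves

$$F(u,t):=M(u-b)+X(u,t)=0,\qquad X_i(u,t)=g_i\,T(u_i/t).\tag{11}$$

For every $u$, the vector $X(u,t)$ is *strictly feasible*, i.e., $|X_i|<g_i$ whenever $g_i>0$. The Jacobi matrix of $F$ in $u$ is $M+D(u,t)$, where $D$ is block diagonal with the positive semidefinite blocks $(g_i/t)H(u_i/t)$. The algorithm follows the path (11) by full Newton steps.

**Algorithm EPF.** Given $\varepsilon\in(0,1]$ and $R\ge[g]_0$, put $u^{(0)}=b$, $t_0=200R$ and $k:=0$.

(1°) Find $\Delta u^{(k)}$ such that
$$\big(M+D(u^{(k)},t_k)\big)\Delta u^{(k)}=-F(u^{(k)},t_k)+\xi^{(k)},\qquad[\,|\xi^{(k)}|\,]_0\le\frac{\varepsilon t_k}{2000}.\tag{12}$$

(2°) Put $u^{(k+1)}=u^{(k)}+\Delta u^{(k)}$ and $L_k=1+\ln(t_0/t_k)$.

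(3°) If $4t_kL_k>\varepsilon R$, put $\theta_k=1/(1000L_k)$. Otherwise put $\theta_k=0$.

(4°) If $\theta_k=0$ and $\|\Delta u^{(k)}\|_\infty\le\varepsilon t_k/8$, return $\bar x=X(u^{(k+1)},t_k)$. Otherwise put $t_{k+1}=t_k/(1+\theta_k)$, increase $k$ by one and go to (1°).

The vector $\xi^{(k)}$ is the residual of the inner solver, and an exact solve corresponds to $\xi^{(k)}=0$.

*Remark 2.* If all blocks are scalar, Lemmas 2.1 and 2.2(i) give the maximum principle $\|(M+D)^{-1}Dz\|_\infty\le\|z\|_\infty$. For discs, it fails by an arbitrarily large factor. For $\lambda\ge1$, take
$$M=\begin{pmatrix}\lambda+1&-\lambda\\-\lambda&\lambda+1\end{pmatrix}\otimes I_2,\qquad D_i=\lambda n_in_i^\top,\qquad n_{1,2}=(\cos\alpha,\pm\sin\alpha)^\top,$$
with $\sin\alpha=\lambda^{-1/2}$ and $z=(n_1,-n_2)$. Such $D_i$ are the limits of the Newton blocks at sliding nodes as $t\to0$. The second coordinate of either block of $(M+D)^{-1}Dz$ equals
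$$\frac{\sqrt\lambda}{2+\lambda\cos^2\alpha/(2\lambda+1)}\ge0.4\sqrt\lambda .$$

## 4. Convergence analysis

We introduce the scaled iterates and steps $y^{(k)}=u^{(k)}/t_k$ and $\eta^{(k)}=\Delta u^{(k)}/t_k$. The diagonal *screening matrix* $V_k$ and the *energy density* $w^{(k)}\in\mathbb R^N$ are defined by
$$(V_k)_{ii}=\frac{g_i}{t_k}\,s(y_i^{(k)}),\qquad w_i^{(k)}=\frac{g_i}{t_k}\,\|\eta_i^{(k)}\|^2_{y_i^{(k)}}.$$
The size of the $k$th step is measured by
$$\delta_k=\max\big\{\|\eta^{(k)}\|_\infty,\ [w^{(k)}]_{V_k}^{1/2}\big\}.$$
The classical Newton decrement contains the sum of all $w_i^{(k)}$, and this sum brings in the dimension. Here it is replaced by a potential.

**Lemma 4.1.** *Let $\rho^{(k)}=(\xi^{(k)}-F(u^{(k)},t_k))/t_k$. Then*
$$\delta_k^2\le2\,[\,|\eta^{(k)}\cdot\rho^{(k)}|\,]_{V_k}.$$

*Proof.* We omit the index $k$. By (12), $\eta\cdot M\eta+w=\eta\cdot\rho$, and by (5), $w\ge V|\eta|^2$. Lemma 2.1 therefore gives
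$$(C+V)|\eta|^2+w\le2\,\eta\cdot\rho .$$
Multiplying by the non-negative matrix $(C+V)^{-1}$, we get
$$|\eta|^2+(C+V)^{-1}w\le2(C+V)^{-1}|\eta\cdot\rho| .$$
Both terms on the left are non-negative, so each is bounded by the right-hand side. ∎

**Lemma 4.2.** *All steps of Algorithm EPF satisfy $\delta_k\le1/50$, and consecutive steps satisfy*

$$\delta_{k+1}\le25\,\delta_k^2+6\,\theta_kL_k+\frac\varepsilon{400}.\tag{13}$$

*Proof.* Since $|F(b,t_0)|\le g$, Lemmas 4.1 and 2.2(i) give $\delta_0\le2(R/t_0+\varepsilon/2000)<1/50$.

Assume that $\delta_k\le1/50$ and that step $k+1$ is performed. We omit the index $k$ and mark the quantities of step $k+1$ by a bar. Then $\bar y=(1+\theta)(y+\eta)$, so Lemma 2.3 applies in each block with $z=\bar y_i$. Let $\psi_i$ be the corresponding remainder. By (11) and (12),

$$F_i(\bar u,\bar t)=g_i\psi_i+g_i\big(T(\bar y_i)-T(y_i+\eta_i)\big)+\xi_i.\tag{14}$$

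Put $f=5e^{-2L}g/\bar t$. The definition of $L$ implies

$$e^{-2L}R\le t/200,\tag{15}$$

so that $[f]_{\bar V}\le[f]_0\le1$.

We first compare the two screenings. By (8) and $\bar t\le t$, we have $V\mathbf 1\le2\bar V\mathbf 1+f$. Hence
$$[(V\mathbf 1-\bar V\mathbf 1)_+]_{\bar V}\le[\bar V\mathbf 1+f]_{\bar V}\le2,$$
and Lemma 2.2(iii) yields

$$[w]_{\bar V}\le3[w]_V\le3\delta^2.\tag{16}$$

Next we multiply (14) by $\bar\eta_i^\top/\bar t$. We estimate the first term by (6) with $v=\bar\eta_i$ and the second one by (7). Since $g_i/\bar t=(1+\theta)g_i/t$, we obtain
$$|\bar\eta\cdot\bar\rho|\le3(1+\theta)\bar\delta\,w+2\sqrt{1+\theta}\;\delta\sqrt{w\bar w}+\bar\delta\,\theta L\,(2\bar V\mathbf 1+f)+\bar\delta\,\frac{|\xi|+|\bar\xi|}{\bar t}.$$
By Lemma 2.2(ii) and (16), $[\sqrt{w\bar w}\,]_{\bar V}\le\sqrt3\,\delta\bar\delta$. Applying $[\,\cdot\,]_{\bar V}$ and using Lemma 4.1, we arrive at
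$$\bar\delta^2\le2\bar\delta\Big(\big(9(1+\theta)+2\sqrt{3(1+\theta)}\big)\delta^2+3\theta L+\frac{(2+\theta)\varepsilon}{2000}\Big).$$
As $\theta\le10^{-3}$, this gives (13). Finally, (13) implies $\bar\delta\le0.01+0.006+0.0025<1/50$, which closes the induction. ∎

The next lemma estimates the error at a point close to the path.

**Lemma 4.3.** *Let $u$ be arbitrary, $t,L>0$, $x=X(u,t)$ and $\phi=[\,|F(u,t)|\,]_0$. Then*
$$\|A(x-x^*)\|_\infty\le2Lt+2e^{-2L}R+2\phi,\qquad q(x)-q(x^*)\le(t+2\phi)\,G .$$

*Proof.* Put $v=u-u^*$, $F=F(u,t)$ and $\tau_i=\tanh(|u_i|/t)$. By (3), $Mv=F+x^*-x$ and
$$v_i^\top(x_i^*-x_i)\le g_i\big(|u_i|-\tau_i|u_i|-|u_i^*|+\tau_i|u_i^*|\big)=g_i(1-\tau_i)(|u_i|-|u_i^*|).$$
Consider an index with $|v_i|>2Lt$. If $|u_i|\le Lt$, then $|u_i^*|>|u_i|$ and the last expression is non-positive. If $|u_i|>Lt$, it is at most $2e^{-2L}g_i|v_i|$. At all such indices, Lemma 2.1 thus gives $(C|v|)_i\le f_i$, where $f=2e^{-2L}g+|F|$.

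Let $\zeta=|v|-2Lt\,\mathbf 1-C^{-1}f$. If $\zeta_i>0$, then $|v_i|>2Lt$, and so $(C\zeta)_i\le0$. The signs of the off-diagonal entries of $C$ imply $\zeta_+^\top C\zeta_+\le\zeta_+^\top C\zeta\le0$. Hence $\zeta\le0$, so that
$$\|v\|_\infty\le2Lt+2e^{-2L}R+\phi .$$
The first estimate follows from $A(x-x^*)=M^{-1}F-v$ and $\|M^{-1}F\|_\infty\le\phi$.

For the second estimate, note that $\nabla q(x)=M^{-1}F-u$. By convexity,
$$q(x)-q(x^*)\le(M^{-1}F-u)^\top(x-x^*)\le2\phi G+\sum_ig_i|u_i|(1-\tau_i).$$
It remains to use $r(1-\tanh r)\le1$. ∎

**Theorem 4.4.** *Let $M$ be dominant, with any number and sizes of blocks, and let $\varepsilon\in(0,1]$. Algorithm EPF applied to (2) stops after at most*
$$4000\ln^2(2200/\varepsilon)+\log_2(1/\varepsilon)+2$$
*Newton steps. Its result $\bar x$ is strictly feasible and satisfies*
$$\|A(\bar x-x^*)\|_\infty\le\varepsilon R,\qquad q(\bar x)-q(x^*)\le\varepsilon RG .$$

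*Proof.* Once $\theta_k=0$, the parameter $t_k$ no longer changes. As long as $\theta_k>0$, we have
$$L_{k+1}^2-L_k^2\ge2L_k\ln(1+\theta_k)\ge L_k\theta_k=10^{-3},$$
and therefore $L_k^2\ge1+k/1000$. Since $t_k=200Re^{1-L_k}$, the test in (3°) reads $800L_ke^{1-L_k}>\varepsilon$. As $L_k\le e^{L_k/2}$, it implies $L_k<2\ln(2200/\varepsilon)$. Thus the first index $k_0$ with $\theta_{k_0}=0$ satisfies $k_0\le4000\ln^2(2200/\varepsilon)$.

For $k\ge k_0$, Lemma 4.2 gives $\delta_{k+1}\le\delta_k/2+\varepsilon/400$, and hence
$$\delta_{k_0+j}\le2^{-j}/50+\varepsilon/200 .$$
The test in (4°) is therefore passed at the latest for $j=\lceil\log_2(1/\varepsilon)\rceil$. This proves the count.

Let $k$ be the last index. Then $t_k\le t_kL_k\le\varepsilon R/4$. Identity (14) with $\theta=0$ and the bound $|\psi_i|\le2|\eta_i|^2$ show that
$$[\,|F(u^{(k+1)},t_k)|\,]_0\le2(\varepsilon/8)^2R+\varepsilon t_k/2000\le\varepsilon R/8 .$$
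By (15), $2e^{-2L_k}R\le\varepsilon R/4$. Both estimates now follow from Lemma 4.3 with $L=L_k$. ∎

## 5. Implementation

### 5.1. Inner solvers

The matrices $M+D$ in (12) are dominant and have the block sparsity pattern of $M$. For blocks of bounded size, the randomized algorithm of [16, Theorem 1.2] solves such systems with a relative error $\varepsilon'$ in the energy norm. Its work is linear in the number of non-zero blocks, up to the factor $\log(1/\varepsilon')$ and a power of $\log N$.

An inverse polynomial $\varepsilon'$ suffices for (12). Indeed, the exact step has the Euclidean norm at most $\sqrt N\,t_k/50$ by Lemma 4.2. The residual of its approximation thus satisfies $\|\xi^{(k)}\|\le\varepsilon'\|M+D\|\sqrt N\,t_k/50$, and (12) holds if
$$\varepsilon'\le\frac{\varepsilon}{40\sqrt N\,\|C^{-1}\|\,\|M+D\|}.$$
Here $\|D\|\le\max_ig_i/t_k\le\|M\|R/t_k$, because $g_i\le C_{ii}(C^{-1}g)_i$. The proof of Theorem 4.4 shows that $R/t_k=O(\varepsilon^{-2})$.

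### 5.2. General Hessians

The preconditioners of [15] simplify $A$ in each linear system and leave the constraint terms untouched. We do the same before linearizing.

Let $J=\{i:g_i>0\}$ and let $P=(M^{-1})_{JJ}$. Let $A$ now be any symmetric matrix on the blocks in $J$ such that

$$\kappa^{-1}P\preceq A\preceq P.\tag{17}$$

**Theorem 5.1.** *Let $M$ be dominant, let (17) hold, and let $x^*$ minimize $q$ subject to $|x_i|\le g_i$, $i\in J$. For $\varepsilon\in(0,1]$, a strictly feasible $\bar x$ with*
$$\|\bar x-x^*\|_A\le\varepsilon\sqrt{RG}$$
*can be computed in $\lceil\kappa\ln(2/\varepsilon)\rceil$ outer iterations. Each of them needs one product with $A$ and $O(\log^2(2\kappa/\varepsilon))$ linear systems with the matrices $M$ or $M+D$. The implied constant is absolute.*

*Proof.* Let $\Psi(x)$ be the feasible minimizer of
$$z\mapsto\tfrac12z^\top Pz-z^\top\big(b+(P-A)x\big).$$
This is the projection of $x-P^{-1}(Ax-b)$ onto the feasible set in the $P$-norm. Hence $\Psi(x^*)=x^*$ and, by (17), $\Psi$ is a contraction in this norm with the factor $1-1/\kappa$.

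Forming the linear term takes one product with $A$ and one solve with $M$. After extension by zero outside $J$, the evaluation of $\Psi$ is a problem (2). Put $x^{(0)}=0$, and let $x^{(l+1)}$ be the approximation of $\Psi(x^{(l)})$ computed by Algorithm EPF with the accuracy $\varepsilon_1=\varepsilon^2/(8\kappa^2)$. By Theorem 4.4 and strong convexity,
$$\|x^{(l+1)}-\Psi(x^{(l)})\|_P\le\sqrt{2\varepsilon_1RG}=\frac\varepsilon{2\kappa}\sqrt{RG}.$$
Since $\|x^*\|_P\le\sqrt{RG}$ by (4), summing the errors gives
$$\|x^{(l)}-x^*\|_A\le\|x^{(l)}-x^*\|_P\le\big(e^{-l/\kappa}+\varepsilon/2\big)\sqrt{RG}.\qquad∎$$

## 6. Model problems

### 6.1. Tresca friction

Let an elastic body occupy a polyhedral Lipschitz domain $S\subset\mathbb R^3$ of diameter at most one, clamped on a part $\Gamma_u\subset\partial S$ of positive area. The elasticity tensor is bounded and uniformly positive definite, and it may be anisotropic and inhomogeneous. We use continuous piecewise linear elements on shape-regular tetrahedral meshes that resolve $\Gamma_u$. The meshes need not be quasi-uniform. We denote by $h$ the length of the shortest edge and by $h_j$ the length of the longest edge at the node $p_j$.

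The contact nodes are unclamped boundary nodes. We assume that there is a Lipschitz mapping $Q:\bar S\to O(3)$ such that the rows of $Q(p_j)$ are the normal and the two tangential directions used at each contact node $p_j$. For a flat contact zone, such as that of the brick in [15], $Q$ is constant.

Let $K$ be the stiffness matrix and $f$ the load vector. Let $B$ map nodal displacements $u$ to the vectors $Q(p_j)u_j$ at the contact nodes. The contact forces solve (1) with $A=BK^{-1}B^\top$, where $b$ is determined by the load and the initial gap [15, Section 6.2]. The displacement belonging to $x$ is $K^{-1}(f-B^\top x)$, so $\|x-x^*\|_A$ is exactly its error in the energy norm.

Each unclamped node carries a normal block of size one and a tangential block of size two. The set $J$ consists of the blocks at the contact nodes, and a block inherits $h_j$ from its node. Below, $c$ denotes constants that depend only on $S$, $\Gamma_u$, the bounds on the elasticity tensor, the Lipschitz constant of $Q$ and the shape regularity. The algorithm may use these constants.

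**Lemma 6.1.** *There is a dominant matrix $M$, with at most $c$ non-zero blocks in each row, such that:*

(i) *(17) holds with $\kappa\le c$;*

(ii) $\|x\|_A\le c\big(\sum_{j\in J}h_j^2\,|x_j/h_j^2|^{4/3}\big)^{3/4}$ *for all $x$;*

(iii) *if $g_j\le\Pi h_j^2$ for $j\in J$ and $g_j=0$ otherwise, then $[g]_0\le c\,\Pi$ and $G\le c\,\Pi$.*

*Proof.* For scalar nodal vectors $v$ vanishing at the clamped nodes, define $C_0$ by
$$v^\top C_0v=\sum_{\text{edges }ij}|p_i-p_j|\,(v_i-v_j)^2 .$$
By scaling on each element, this form is equivalent to $\|\nabla v_h\|^2_{L^2(S)}$, where $v_h$ is the finite element function with the values $v$. Hence $C_0$ is positive definite. It has non-positive off-diagonal entries and $C_0\mathbf 1\ge0$. Thus $M_0=\operatorname{diag}(C_0,\,C_0\otimes I_2)$ is dominant with the comparison matrix $\operatorname{diag}(C_0,C_0)$.

To prove (i), we follow the idea of separate displacement preconditioning [1]. Put $\tilde u_j=Q(p_j)u_j$ at all nodes. Then
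$$\big|\,|\tilde u_i-\tilde u_j|-|u_i-u_j|\,\big|\le c\,|p_i-p_j|\,|u_j|,\qquad|u_j|=|\tilde u_j|.$$
The sum of $|p_i-p_j|^3|u_j|^2$ over the edges is bounded both by $c\|u_h\|^2_{L^2}$ and by $c\|\tilde u_h\|^2_{L^2}$. By the Friedrichs inequality, $\|\nabla u_h\|_{L^2}$ and $\|\nabla\tilde u_h\|_{L^2}$ are therefore equivalent. Korn's inequality now gives
$$c_1\,\tilde u^\top M_0\tilde u\le u^\top Ku\le c_2\,\tilde u^\top M_0\tilde u .$$
The matrix $A$ is the $JJ$ block of the inverse stiffness matrix written in the variables $\tilde u$. Hence (17) holds with $M=c_1M_0$ and $\kappa=c_2/c_1$.

Every contact node lies on a boundary face whose area is comparable to $h_j^2$. Hence $\sum_{j\in J}h_j^2\le c$, which proves the bound on $G$. For the same reason, the trace embedding $H^1(S)\to L^4(\partial S)$ gives

$$\|v\|_{4}:=\Big(\sum_{\text{contact nodes}}h_j^2v_j^4\Big)^{1/4}\le c\,(v^\top C_0v)^{1/2}.\tag{18}$$

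Part (ii) follows from $\|x\|_A\le\|x\|_P=\sup_{v\ne0}x^\top v_J/\|v\|_M$, Hölder's inequality and (18) applied to each component.

It remains to bound $v=C_0^{-1}a$, where $a_j=h_j^2$ at the contact nodes and $a_j=0$ elsewhere. For $\lambda\ge0$, put $w=(v-\lambda\mathbf 1)_+$ and $\mu(\lambda)=\sum_{v_j>\lambda}a_j$. Comparing the forms edge by edge and using Hölder's inequality, we get

$$w^\top C_0w\le w^\top C_0v=w^\top a\le\mu(\lambda)^{3/4}\|w\|_4.\tag{19}$$

By (18), $\|w\|_4\le c\,\mu(\lambda)^{3/4}$, so that
$$\mu(\lambda')\le c\,(\lambda'-\lambda)^{-4}\mu(\lambda)^3\qquad\text{for }\lambda'>\lambda\ge0 .$$
By Stampacchia's lemma [12, Chapter II, Lemma B.1], a non-negative non-increasing function with this property vanishes at $\lambda_*=(64\,c\,\mu(0)^2)^{1/4}$. Then (19) shows that $v\le\lambda_*\mathbf 1$. Since $\mu(0)\le c$, this proves (iii). ∎

Let $\pi_j=x_j^*/h_j^2$, where $j$ runs through the normal blocks in $J$, be the discrete contact pressure.

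**Theorem 6.2.** *Consider (1) under the assumptions of this subsection, and let $\varepsilon\in(0,1]$.*

(a) *Let $r>4/3$. Suppose that a number $\Lambda>0$ is given such that the radii of the discs satisfy $g_j\le\Lambda h_j^2$ and that $\big(\sum_jh_j^2\pi_j^r\big)^{1/r}\le\Lambda$. Then a strictly feasible $\bar x$ with*
$$\|\bar x-x^*\|_A\le\varepsilon\Lambda$$
*can be computed using $O(\log(2/\varepsilon))$ products with $A$ and $O(\log^3(2/\varepsilon))$ sparse dominant linear systems.*

(b) *For arbitrary radii and $b\ne0$, a strictly feasible $\bar x$ with*
$$\|\bar x-x^*\|_A\le\varepsilon\|b\|_{A^{-1}}$$
*can be computed using $O(\log(2/(h\varepsilon)))$ products with $A$ and $O(\log^3(2/(h\varepsilon)))$ such systems.*

*The implied constants depend only on the same quantities as $c$ and, in (a), on $r$.*

*Proof.* (a) Put $\Pi=\Lambda\varepsilon^{-4/(3r-4)}\ge\Lambda$. Let $\Omega'\subset\Omega$ arise by replacing the half-lines with the intervals $[0,\Pi h_j^2]$, and let $x'$ minimize $q$ on $\Omega'$. Define $\tilde x\in\Omega'$ by cutting off the normal components of $x^*$ at $\Pi h_j^2$.

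The gradient $\nabla q(x^*)$ vanishes in every component that is cut off, since $x_j^*>0$ there. Therefore,
$$\tfrac12\|x'-x^*\|_A^2\le q(x')-q(x^*)\le q(\tilde x)-q(x^*)=\tfrac12\|\tilde x-x^*\|_A^2 .$$
Lemma 6.1(ii) gives
$$\|x'-x^*\|_A\le c\Big(\sum_{\pi_j>\Pi}h_j^2\pi_j^{4/3}\Big)^{3/4}\le c\,\big(\Lambda^r\Pi^{4/3-r}\big)^{3/4}=c\,\varepsilon\Lambda .$$

After a translation, $\Omega'$ is a product of centered balls with radii at most $\Pi h_j^2$. By Lemma 6.1(i) and (iii), Theorem 5.1 applies with $\kappa\le c$ and $R,G\le c\,\Pi$. We use it with the accuracy $\varepsilon\Lambda/\Pi=\varepsilon^{3r/(3r-4)}$ and obtain a strictly feasible $\bar x$ with $\|\bar x-x'\|_A\le c\,\varepsilon\Lambda$ at the stated cost. Dividing $\varepsilon$ by a constant completes the proof of (a).

(b) The rows of $B$ are orthonormal and $\|K\|\le c$, so $\lambda_{\min}(A)\ge1/c$. By Remark 1, $\|x^*\|\le c_0\|b\|$. Put $\Lambda=c_0\|b\|/h^2$. Then $|x_j^*|\le\Lambda h_j^2$ for all $j$, so each radius may be replaced by $\min\{g_j,\Lambda h_j^2\}$ without changing the solution. Moreover,
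$$\sum_jh_j^2\pi_j^2\le\|x^*\|^2/h^2\le\Lambda^2 .$$
Thus (a) applies with $r=2$. Lemma 6.1(ii) and Hölder's inequality give $\|A\|\le c/h^2$, whence $\Lambda\le ch^{-3}\|b\|_{A^{-1}}$. It remains to use (a) with $\varepsilon h^3/c$ in place of $\varepsilon$. ∎

### 6.2. A slow instance for the logarithmic barrier

We recall the properties of Algorithm PF [15] that we need. It works with multipliers $\nu\in\mathbb R^{2m}$, slacks $z\in\mathbb R^{2m}$ and $\vartheta=\nu^\top z/(2m)$. Each iteration computes the Newton direction for the KKT equations with the target $\nu_iz_i=\sigma\vartheta$, where $0<\sigma\le1/2$, and takes a step of length at most one. The sequence of $\vartheta$ does not increase. The iterates satisfy $\nu,z\ge0$ and $\nu_iz_i\ge\gamma\vartheta$ for a fixed $\gamma\in(0,1]$.

The exponent $1/3$ below also occurs in the lower bound of Todd and Ye [20] for linear programming.

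**Theorem 6.3.** *For every $\gamma\in(0,1]$ and every integer $k\ge1$, there is a problem (1) with dominant $A^{-1}$ and $m\le258k^3/\gamma$ that has the following property. Started at the point of its central path with $\vartheta=1$, Algorithm PF needs at least $k/2$ iterations to reach $\vartheta\le1/32$, whatever its other parameters are.*

*Proof.* Put $\ell=\lfloor256k^3/\gamma\rfloor+1$ and $m=\ell+k$. Divide $[1/4,1/2]$ into $k$ equal cells with the midpoints $c_1,\dots,c_k$. Let $U$ be the $\ell\times k$ matrix of ones, and put
$$M_1=\begin{pmatrix}I&-U/(2k)\\-U^\top/(2k)&(\ell/k)I\end{pmatrix},\qquad b_1=\frac\ell k\,M_1^{-1}(0,\dots,0,c_1,\dots,c_k)^\top .$$
In each row of $M_1$, the off-diagonal entries sum to minus one half of the diagonal entry, so $M_1$ is dominant. Take $A=\operatorname{diag}(M_1^{-1},I_{2m})$, $b=(b_1,0)$ and $g_i=1$.

The tangential components of $x$ are zero at the start and remain zero. The stationarity and slack equations for the normal components are linear. They hold at the start, and hence on the whole polygon joining the iterates. Denote the multipliers of the bounds by $(v,w)\in\mathbb R^\ell\times\mathbb R^k$ and put $p=\sum_iv_i/(2\ell)$. On the polygon,

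$$z_i=v_i-\frac1{2k}\sum_jw_j\quad(i\le\ell),\qquad z_{\ell+j}=\frac\ell k\,(w_j-p+c_j)\quad(j\le k).\tag{20}$$

At the start, $v_iz_i=1$ and $z_i\le v_i$, so that $p\ge1/2$. At any iterate,
$$4\ell\vartheta\ge\nu^\top z\ge(v,w)^\top M_1(v,w)\ge\tfrac12\|v\|^2\ge2\ell p^2 .$$
Thus $\vartheta\le1/32$ implies $p\le1/4$, and $p$ has to cross all cells.

Next we show that every product $\nu_iz_i$ stays at most $1/\gamma$ on the polygon. Let $\chi$ be its value at an iterate. The relative changes of $\nu_i$ and $z_i$ in the Newton direction sum to $\sigma\vartheta/\chi-1$. After a step of length $\alpha\le1$, the product is therefore at most
$$\chi\Big(1+\frac\alpha2\Big(\frac{\sigma\vartheta}\chi-1\Big)\Big)^2 .$$
If $\chi\ge\sigma\vartheta$, this is at most $\chi$. Otherwise it is at most $(\sigma\vartheta)^2/\chi\le1/\gamma$. The claim follows by induction.

Suppose that $p$ runs through the whole $j$th cell on one segment of the polygon. Then $w_j$ is an affine function of $p$ on this segment. At the left end of the cell $w_j\ge0$, and at the right end $w_j\ge1/(8k)$ by (20). Hence $w_j\ge1/(16k)$ at $p=c_j$. At this point
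$$w_jz_{\ell+j}=\frac\ell kw_j^2\ge\frac\ell{256k^3}>\frac1\gamma,$$
a contradiction. Each segment therefore covers less than two cell lengths of $[1/4,1/2]$, and at least $k/2$ segments are needed. ∎

The data of this instance are polynomially bounded in $m$. By Remark 1 and Theorem 4.4, Algorithm EPF solves it to any inverse polynomial accuracy in $O(\log^2m)$ steps.

## 7. Conclusions and comments

For ball constraints and a dominant inverse Hessian, the entropic path can be followed in a number of Newton steps that depends on the relative accuracy alone. No strict complementarity, regularity of the stick and slip zones, or boundedness of the iterates is assumed. For the elastic problems of Section 6.1, this gives a strictly feasible method whose number of linear systems is polylogarithmic for all data. The number is independent of the mesh under the bounds of Theorem 6.2(a). The matrix $A$ is used only through products, as required in [15].

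The results have the following limits. They concern a new path and do not explain the good behavior of Algorithm PF on particular benchmarks; by Theorem 6.3, an explanation has to use more than dominance. For elasticity, the Newton steps are taken with the preconditioner $M$, and we prove nothing about following the path with $K$ itself. The chord problem of [15], where $A$ rather than $A^{-1}$ is a discrete Laplacian, is not covered with a mesh-independent $\kappa$. For Coulomb friction, Theorem 6.2 applies to each Tresca subproblem, but it says nothing about convergence of the successive approximations. Finally, the constants were chosen to keep the proofs short, and no numerical experiments are reported. A practical code would choose $\theta_k$ adaptively.
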